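Claude

*Autonomous unpublished manuscript*

Research Article

# Generic and Resonant Orders of Convergence of a Prediction-Correction Method for Separable Problems with a Unique Primal-Dual Solution

The prediction-correction method of Ma, Ni, and Yu has two proximal parameters $r,s$, a penalty parameter $\beta$, and a relaxation factor $\gamma$. We ask whether tuning them can change the order $p$ of the iteration count $\epsilon^{-p}$ on a fixed problem, the count being the worst one over a ball of starting points. For finite-dimensional separable convex programs with a unique primal-dual solution, we prove that the order depends only on $s/r$ and is constant outside a set of ratios of Hausdorff dimension zero. If the program is also semialgebraic, the exceptional set is finite, and convergence is either linear or of an exact rational order. Exceptional ratios do occur. For any compact interval of positive ratios, we construct a continuously differentiable program in six variables whose order is 2 at every rational ratio in the interval and 1 at almost every ratio. This factor of two is the largest possible. For general monotone variational inequalities, $\beta$ can change the order as well.

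## 1. Introduction

Let $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ be closed convex sets, and let $f,g$ be monotone. We consider the variational inequality for $(f,g)$ on $\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$. With a multiplier $\lambda\in\mathbb R^m$ and $u=(x,y,\lambda)$, its primal-dual form is
$$0\in T(u):=\begin{pmatrix}f(x)+\mathcal N_{\mathcal X}(x)-A^T\lambda\\ g(y)+\mathcal N_{\mathcal Y}(y)-B^T\lambda\\ Ax+By-b\end{pmatrix},\tag{1}$$
where $\mathcal N$ denotes the normal cone. For $r,s,\beta>0$, put
$$H=\begin{pmatrix}rI&0&0\\0&sI&0\\0&0&\beta^{-1}I\end{pmatrix},\qquad M=\begin{pmatrix}I&0&r^{-1}A^T\\0&I&s^{-1}B^T\\0&0&I\end{pmatrix}.\tag{2}$$
The proximal point algorithm (PPA) [1],
$$u^{k+1}=Ju^k,\qquad J=(H+T)^{-1}H,\tag{3}$$
couples all three blocks. Ma, Ni, and Yu [2] replace it by a prediction-correction method (PC) with the parallel predictor
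$$\begin{aligned}\tilde x^k&=(rI+f+\mathcal N_{\mathcal X})^{-1}(rx^k+A^T\lambda^k),\\ \tilde y^k&=(sI+g+\mathcal N_{\mathcal Y})^{-1}(sy^k+B^T\lambda^k),\\ \tilde\lambda^k&=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b)\end{aligned}\tag{4}$$
and the corrector
$$u^{k+1}=u^k-\alpha_kv^k,\quad v^k=M(u^k-\tilde u^k),\quad \alpha_k=\gamma\alpha_k^*,\quad \alpha_k^*=\frac{\langle u^k-\tilde u^k,v^k\rangle_H}{\|v^k\|_H^2}.\tag{5}$$
We set $\alpha_k^*=1$ if $v^k=0$. Throughout, PC is used with $\gamma\in(0,2)$ and
$$\sigma:=\big(\beta\,\|r^{-1}AA^T+s^{-1}BB^T\|\big)^{1/2}<2.\tag{6}$$
The condition in [2] implies $\sigma<1$. When $\sigma<1$, we also allow the unit step $\alpha_k\equiv1$.

The theory in [2] treats $r$ and $s$ as independent, while its experiments take $r=s$. This raises a question. *On a given problem, do the parameters affect only constants, or can they change the order of convergence?*

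Much is known about linear convergence. Luke et al. [3] showed that metric subregularity is necessary for natural forms of it. For the primal-dual hybrid gradient method (PDHG) on semidefinite programs, Jiang [4] proved that uniform local linear convergence is equivalent to metric subregularity, and hence independent of the step sizes. He also gave one program whose sublinear rate is the same for all admissible step sizes. In the sublinear regime, Latafat and Patrinos [5] bounded the residuals of a framework containing (4)–(5), and Borwein et al. [6] obtained upper bounds under Hölder regularity. Xiong and Freund [7] bounded the complexity of restarted PDHG through the geometry of sublevel sets, and Fercoq [8] tuned step sizes by monitoring the observed rate. To our knowledge, these works do not determine how the actual sublinear order depends on the parameters.

We assume that (1) has a unique solution and prove the following.

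- For convex programs, the order is given by a spectral formula (Theorem 11).
- For convex programs, it depends only on $s/r$ and is constant outside a set of Hausdorff dimension zero (Theorem 13). No smoothness or growth condition is needed.
- For semialgebraic convex programs, including semidefinite programs, the exceptional set is finite. The iteration count is either $O(\log(1/\epsilon))$ or $\Theta(\epsilon^{-p})$ with $p$ rational (Theorem 14).
- In general the exceptional set can be residual in an interval, and the order can double on it. For monotone problems, $\beta$ can double the order (Theorem 15).

Section 2 collects the assumptions and tools. Section 3 proves the general results, Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

Write $w=(x,y)$, $K=[A\ B]$, $D=\operatorname{diag}(rI,sI)$, and $d=n_1+n_2+m$. For a positive definite matrix $G$, let $\langle u,v\rangle_G=\langle u,Gv\rangle$, with the Hermitian extension for complex vectors. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the parameters, but not on $\epsilon,\rho,\delta$ or on any index.

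**Assumptions.** We always assume (A1) and (A2).

- (A1) The operators $f+\mathcal N_{\mathcal X}$ and $g+\mathcal N_{\mathcal Y}$ are maximal monotone. This holds if $f,g$ are continuous and monotone. Set-valued operators are allowed.
- (A2) Problem (1) has exactly one solution $u^*=(w^*,\lambda^*)$.

We call (1) a *convex program* if the two operators in (A1) are subdifferentials of closed proper convex functions. It is *semialgebraic* if these functions are.

The methods commute with translations, so we take $u^*=0$ and $b=0$. By (A2), $K^T$ is injective.

**Properties.** The map $J$ is nonexpansive in the $H$-norm, $J^ku\to0$, and
$$\|Ju\|_H^2+\|u-Ju\|_H^2\le\|u\|_H^2,\qquad \|u-Ju\|_H\le\|H^{-1}v\|_H\quad(v\in T(u));\tag{7}$$
see [1]. By nonexpansiveness and compactness, the convergence is uniform on balls.

**Definition 1.** Let $N(\epsilon,R)$ be the least $k$ such that the PPA gives $\|u^k\|_H\le\epsilon$ whenever $\|u^0\|_H\le R$. Define $N_{\rm PC}$ in the same way for PC. The *order* of the PPA is
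$$p(r,s,\beta)=\limsup_{\epsilon\downarrow0}\frac{\log N(\epsilon,R)}{\log(1/\epsilon)}\in[0,\infty],\tag{8}$$
and the order of PC is defined likewise.

Both counts satisfy
$$N(\epsilon,R)\le N(\rho,R)+N(\epsilon,\rho).\tag{9}$$
Since they are finite (for PC, by Lemma 4), the order does not depend on $R$. An error decaying like $k^{-1/p}$ has order $p$.

The next estimate belongs to the classical study of powers of contractions [9]. We include a proof.

**Lemma 2.** *Let $W$ be a $d\times d$ matrix with $\|W\|_H\le1$ whose eigenvalues satisfy $1-|z|^2\ge1/\tau$. Then*
$$\sum_{k\ge0}\|W^k\|_H\le C_d\,\tau,\qquad \|W^n\|_H\le C_d\,\tau/n .$$

*Proof.* In an $H$-orthonormal Schur basis, $W$ is an upper triangular matrix $U$ with diagonal entries $z_i$. Put $g_i=1-|z_i|^2$. The matrix $I-U^*U$ is positive semidefinite, so $\sum_{l<i}|U_{li}|^2\le g_i$, and its $(i,j)$ entry has modulus at most $\sqrt{g_ig_j}$. For $i<j$, this entry is $-\bar z_iU_{ij}-\sum_{l<i}\bar U_{li}U_{lj}$. Hence $|z_i|^2|U_{ij}|^2\le4g_ig_j$. Adding $g_i|U_{ij}|^2\le g_ig_j$ gives $|U_{ij}|^2\le5g_ig_j$.

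Let $|U|$ be the matrix of moduli and $G=\operatorname{diag}(g_i)$. Then $I-|U|=G^{1/2}YG^{1/2}$, where $Y$ is triangular, has diagonal entries in $[1/2,1]$, and has all entries bounded by $\sqrt5$. Thus $\sum_k|U|^k=G^{-1/2}Y^{-1}G^{-1/2}$ has entries at most $C_d\tau$. This proves the first bound. The second follows because $\|W^k\|_H$ is nonincreasing. ∎

We also use two published facts.

**Lemma 3.**

(i) (John [10].) *If $E$ is an origin-symmetric convex body of dimension at most $d$, its unique inscribed ellipsoid $E_0$ of maximal volume satisfies $E_0\subset E\subset\sqrt d\,E_0$.*

(ii) (See [11].) *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. As $\delta\downarrow0$, a semialgebraic function of $\delta$ either vanishes identically or is asymptotic to $a\delta^q$ with $a\ne0$ and $q$ rational.*

## 3. The Order of Convergence

### 3.1. Reduction to the Proximal Point Algorithm

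We first remove the splitting and the step rule from the question. The proof compares two trajectories at equal elapsed time, in the spirit of Kobayashi's estimate [12].

**Lemma 4.** *Let $\{N_1,N_2\}=\{N,N_{\rm PC}\}$. Then*
$$N_1(\rho,2\rho)\le CN_2(\rho/2,2\rho)\qquad(\rho>0).\tag{10}$$
*Consequently, for $\epsilon<R$,*
$$N_1(\epsilon,R)\le C\lceil\log_2(R/\epsilon)\rceil\,N_2(\epsilon/2,2R),\tag{11}$$
*and PC has order $p(r,s,\beta)$ for every allowed step rule.*

*Proof.* All norms and inner products in this proof are those of $H$. For some $\kappa\ge1$, both methods satisfy $u^{k+1}=u^k-\alpha_kv^k$, $Hv^k\in T(\tilde u^k)$, and
$$\kappa^{-1}\le\alpha_k\le\kappa,\quad \|u^k-\tilde u^k\|\le\kappa\|v^k\|,\quad 2\langle u^k-\tilde u^k,v^k\rangle\ge(\alpha_k+\kappa^{-1})\|v^k\|^2.\tag{12}$$
For the PPA, take $\tilde u^k=u^{k+1}$ and $\alpha_k=1$. For PC, the inclusion is a rewriting of (4), as in [2, Lemma 9]. In $H$-orthonormal coordinates, $M^{-1}-I$ has a single off-diagonal block, of norm $\sigma$. Hence $\|M^{-1}\|\le1+\sigma$ and $|\alpha_k^*-1|\le\sigma/2$, which gives (12) for both step rules.

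Let $t_k=\sum_{i<k}\alpha_i$. On $[t_k,t_{k+1})$, set
$$v(t)=v^k,\qquad u(t)=u^k-(t-t_k)v^k,\qquad e(t)=u(t)-\tilde u^k.$$
The last inequality of (12) remains true if $\alpha_k$ is decreased. Therefore
$$\|e(t)\|\le\kappa\|v(t)\|,\qquad 2\int_0^t\langle v,e\rangle\ge\kappa^{-1}\int_0^t\|v\|^2 .$$
Monotonicity gives $\langle v,u\rangle\ge\langle v,e\rangle$, so $\int_0^t\|v\|^2\le\kappa(\|u^0\|^2-\|u(t)\|^2)$. The same holds with any $t_k$ as the initial time.

Let primes refer to the second method, started at the same point. By monotonicity,
$$\frac d{dt}\|u-u'\|^2\le-2\langle v-v',e-e'\rangle\le-2\langle v,e\rangle-2\langle v',e'\rangle+\kappa^{-1}\|v'\|^2+4\kappa^3\|v\|^2 .$$
Integration yields
$$\|u(t)-u'(t)\|^2\le4\kappa^4\big(\|u^0\|^2-\|u(t)\|^2\big).\tag{13}$$

Now let $\|u^0\|\le2\rho$, $n=N_2(\rho/2,2\rho)$, and $l=\lceil\kappa^2n\rceil$. Then $t_l\ge t_n'$, so $\|u'(t_l)\|\le\rho/2$. If $\|u^l\|>\rho$, (13) shows that the squared norm has dropped by at least $\rho^2/(16\kappa^4)$. This can happen in at most $48\kappa^4$ successive blocks of $l$ steps, which proves (10). Summing over dyadic $\rho$ by (9) gives (11). ∎

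The next lemma is a quantitative form of the usual error-bound argument; compare [4, Theorem 4.1].

**Lemma 5.** *For any two parameter triples, $p(r,s,\beta)\le2p(r',s',\beta')$.*

*Proof.* Choose $c_0,C_0$ with $c_0\|\cdot\|_H\le\|\cdot\|_{H'}\le C_0\|\cdot\|_H$, and let $n=N'(c_0\rho/2,2C_0\rho)$. Suppose that $z=Ju$ and $\rho<\|z\|_H\le2\rho$. Since $H(u-z)\in T(z)$, nonexpansiveness and (7) give
$$c_0\rho/2\le\|z-J'^nz\|_{H'}\le n\|z-J'z\|_{H'}\le Cn\|u-z\|_H .$$
By (7), this step reduces the squared $H$-norm by at least $c\rho^2/n^2$. Hence $N(\rho,2\rho)\le1+Cn^2$, and (9) finishes the proof. ∎

**Remark 6.** Let $\sigma<1$. The proximal decomposition method of Chen and Teboulle [13], in the form [2, (62)], becomes PC with unit steps under the invertible substitution $w\mapsto w-\beta D^{-1}K^T(Kw-b)$. When $r=s$, it becomes PDHG under $\lambda\mapsto\lambda-\beta(Kw-b)$. Both statements follow by direct substitution; related identifications appear in [14, 15]. Our results on orders and on $\Theta$-bounds therefore cover these methods too.

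### 3.2. Quadratic Models

For the rest of Section 3, (1) is a convex program. Thus
$$T(w,\lambda)=(\partial\Phi(w)-K^T\lambda,\ Kw),\qquad \Phi\ge0=\Phi(0).\tag{14}$$
For each level $\delta\in(0,1]$, we construct a quadratic model that serves all parameter choices at once.

To avoid degenerate sublevel sets, put
$$\Phi_\delta(w)=\min_{w'}\Big\{\Phi(w')+\frac{\|w-w'\|^2}{2\delta}\Big\}+\frac\delta2\|w\|^2 .\tag{15}$$
This function is differentiable and strongly convex. It satisfies $\frac\delta2\|w\|^2\le\Phi_\delta(w)\le\|w\|^2/\delta$, and its conjugate $\Phi_\delta^*$ is nonnegative.

Let $J_\delta$ be the map (3) for $\Phi_\delta$. Then
$$\|J^nu-J_\delta^nu\|_H\le Cn\delta\|u\|_H.\tag{16}$$
Indeed, let $Ju=(w^+,\lambda^+)$ and $\zeta=K^T\lambda^++D(w-w^+)\in\partial\Phi(w^+)$. We have $\|\zeta\|\le C\|u\|_H$ and $\nabla\Phi_\delta(w^++\delta\zeta)=\zeta+\delta(w^++\delta\zeta)$. Hence $Ju+(\delta\zeta,0)=J_\delta(u+e)$ with $\|e\|_H\le C\delta\|u\|_H$. Nonexpansiveness gives (16) for $n=1$, and then for all $n$.

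Define the even convex function
$$\Psi_\delta(e)=\min_{\bar w\in\ker K}\tfrac12\big[\Phi_\delta(\bar w+e)+\Phi_\delta(\bar w-e)\big].$$
The set $E_\delta=\{\Psi_\delta\le\delta\}$ lies between the Euclidean balls of radii $\delta$ and $\sqrt2$. Its John ellipsoid defines a matrix $P=P_\delta$ with
$$\{\|e\|_P^2\le\delta\}\subset E_\delta\subset\{\|e\|_P^2\le d\delta\},\qquad \tfrac\delta2I\preceq P\preceq\tfrac d\delta I .\tag{17}$$
*The matrix $P_\delta$ does not depend on $r,s,\beta$.* Its role is similar to that of the central-path Hessians in [7].

**Lemma 7.** *Suppose that $\|e\|_P^2\le\delta/d$ and $\|e^*\|_{P^{-1}}^2\le\delta/d$. There are $\bar w\in\ker K$, depending only on $e$, and $\bar\lambda$, depending only on $e^*$, such that*
$$\Phi_\delta(\bar w\pm e)\le2\delta,\qquad \Phi_\delta^*(K^T\bar\lambda\pm e^*)\le2\delta .$$
*They satisfy $\|\bar w\|_P\le4\sqrt{d\delta}$ and $\|K^T\bar\lambda\|_{P^{-1}}\le4\sqrt{d\delta}$.*

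*Proof.* The point $\bar w$ exists because $e\in E_\delta$.

By (17), $\langle e',e^*\rangle\le\delta$ for $e'\in E_\delta$. If $e'\notin E_\delta$, then $\delta e'/\Psi_\delta(e')\in E_\delta$, so $\langle e',e^*\rangle\le\Psi_\delta(e')$. Thus $\Psi_\delta^*(e^*)\le\delta$.

The number $\Psi^*_\delta(e^*)$ is the maximum of
$$\langle e',e^*\rangle-\tfrac12\big[\Phi_\delta(w'+e')+\Phi_\delta(w'-e')\big]$$
over $e'$ and $w'\in\ker K$. At the maximizer, $\nabla\Phi_\delta(w'\pm e')=K^T\bar\lambda\pm e^*$ for some $\bar\lambda$. The Fenchel–Young equality then gives
$$\tfrac12\big[\Phi_\delta^*(K^T\bar\lambda+e^*)+\Phi_\delta^*(K^T\bar\lambda-e^*)\big]=\Psi_\delta^*(e^*)\le\delta .$$

Finally, convexity gives $\Phi_\delta(\bar w)\le2\delta$ and $\Phi_\delta^*(K^T\bar\lambda)\le2\delta$. By the Fenchel–Young inequality,
$$\langle\bar w,e^*\rangle=\langle\bar w,K^T\bar\lambda+e^*\rangle\le4\delta,\qquad \langle e,K^T\bar\lambda\rangle=\langle\bar w+e,K^T\bar\lambda\rangle\le4\delta .$$
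Taking the supremum over admissible $e^*$ in the first inequality, and over admissible $e$ in the second, proves the norm bounds. ∎

The PPA for the objective $\frac12\|w\|_P^2$ is linear. Its matrix $W$ determines a time scale $\tau$ and a length scale $\ell$:
$$T_P=\begin{pmatrix}P&-K^T\\K&0\end{pmatrix},\quad W=(H+T_P)^{-1}H,\quad \tau(\delta)=\frac1{1-\operatorname{rad}(W)^2},\quad \ell(\delta)=\sqrt{\delta\,\tau(\delta)},\tag{18}$$
where $\operatorname{rad}$ is the spectral radius.

The eigenvalues of $W$ are $z=(1+\nu)^{-1}$, where $T_Ph=\nu Hh$ and $h=(h_w,h_\lambda)\neq0$. Injectivity of $K^T$ forces $h_w\ne0$, so $\operatorname{Re}\nu>0$ and $1<\tau<\infty$. For an eigenvalue $z$ of largest modulus,
$$\|h_w\|_P^2=\operatorname{Re}\nu\,\|h\|_H^2,\qquad 2\operatorname{Re}\nu+|\nu|^2=\frac1{\tau-1}.\tag{19}$$

**Lemma 8.** *For every vector $e^*$,*
$$\sum_{k\ge1}\|W^kH^{-1}(e^*,0)\|_H\le C\sqrt\tau\,\|e^*\|_{P^{-1}}.\tag{20}$$
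*Every pair $\bar u=(\bar w,\bar\lambda)$ provided by Lemma 7 satisfies*
$$\|\bar u\|_H\le C\ell.\tag{21}$$

*Proof.* The $H$-adjoint of $W$ is $W^\dagger=(H+T_P^T)^{-1}H$. The sequence $a^k=(W^\dagger)^ka$ satisfies
$$2\|a_w^k\|_P^2\le\|a^{k-1}\|_H^2-\|a^k\|_H^2,\qquad \langle W^kH^{-1}(e^*,0),a\rangle_H=\langle e^*,a^k_w\rangle .$$
Summing over $k$, and over $a$ in an $H$-orthonormal basis, gives
$$\sum_{k\ge1}\|W^kH^{-1}(e^*,0)\|_H^2\le\tfrac d2\|e^*\|_{P^{-1}}^2 .$$
By Lemma 2, $\|W^n\|_H\le1/2$ for some $n\le C\tau$. The sum in (20) is thus at most twice the sum of its first $n$ terms, and the Cauchy–Schwarz inequality proves (20).

Next, $\bar u=W\bar u+WH^{-1}(P\bar w-K^T\bar\lambda,0)$. Iterating this identity and using (20) and Lemma 7 gives (21). ∎

The next two lemmas show that the model controls the original iteration from both sides. They measure approximate trajectories by their Fenchel–Young gap, an idea of Brézis and Ekeland [16].

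**Lemma 9.** *There is $c_1\in(0,1]$ such that $N(\rho/2,\rho)\le2\rho^2/\delta$ whenever $\ell(\delta)\le c_1\rho$ and $\rho\le c_1$.*

*Proof.* Suppose that $\ell\le\rho$, and let $n=\lceil\rho^2/\delta\rceil$. Since $\delta\le\ell^2$, we have $n\le2\rho^2/\delta$. For $\|u^0\|_H\le\rho$, put $u^k=J_\delta^ku^0$ and $\zeta^k=\nabla\Phi_\delta(w^k)$. Then
$$H(u^{k-1}-u^k)=(\zeta^k-K^T\lambda^k,\ Kw^k).\tag{22}$$
Taking inner products with $u^k$ gives
$$\sum_{k\ge1}\big[\Phi_\delta(w^k)+\Phi_\delta^*(\zeta^k)\big]=\sum_{k\ge1}\langle w^k,\zeta^k\rangle\le\rho^2/2 .$$

Let $e,e^*,\bar u$ be as in Lemma 7. By the Fenchel–Young inequality and (22),
$$|\langle w^k,e^*\rangle|+|\langle\zeta^k,e\rangle|\le\Phi_\delta(w^k)+\Phi_\delta^*(\zeta^k)+4\delta-\langle u^{k-1}-u^k,\bar u\rangle_H .$$
The last term telescopes. By (21), the sum of the right sides over $1\le k\le n$ is at most $\rho^2/2+4n\delta+C\rho\ell\le Cn\delta$. Let $e$ and $e^*$ run through the columns of $\sqrt{\delta/d}\,P^{-1/2}$ and $\sqrt{\delta/d}\,P^{1/2}$. We obtain
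$$\sum_{k=1}^n\big(\|w^k\|_P+\|\zeta^k\|_{P^{-1}}\big)\le Cn\sqrt\delta .$$

Rewrite (22) as $u^k=Wu^{k-1}+WH^{-1}(Pw^k-\zeta^k,0)$. Unrolling this recursion and applying Lemma 2 and (20) gives
$$n\|u^n\|_H\le\sum_{k=1}^n\|u^k\|_H\le C\tau\rho+Cn\sqrt{\tau\delta}.$$
Since $\tau\rho/n\le\ell^2/\rho\le\ell$, we get $\|u^n\|_H\le C\ell$. By (16), $\|J^nu^0\|_H\le C(\ell+\rho^3)$. This is at most $\rho/2$ if $c_1$ is small. ∎

**Lemma 10.** *There are $0<c_2<C_2$ such that $N(c_2\ell(\delta),C_2\ell(\delta))\ge c\,\tau(\delta)$ for all $\delta\in(0,1]$. Moreover, $\ell(\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* If $\tau<2$, then $\ell<\sqrt2$ and the inequality is trivial. Let $\tau\ge2$, and take $z,\nu,h$ as in (19). Then $\operatorname{Re}\nu\le1/\tau$ and $|\nu|\le1$.

We first bound $\ell$. By (17) and (19), both $\|h_w\|$ and $\|Ph_w\|$ are at most $C\|h\|_H/\ell$. So is $\|h_\lambda\|$, because $K^Th_\lambda=Ph_w-\nu Dh_w$. Hence $\ell\le C$.

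Normalize $\|h\|_H^2=\ell^2/(4d)$, so that $\|2h_w\|_P^2\le\delta/d$. Apply Lemma 7 with $e^*=Pe$, once for $e=2\operatorname{Re}h_w$ and once for $e=2\operatorname{Im}h_w$. Let $\bar u$ be the average of the two resulting pairs. For $\varsigma\in\{\pm1,\pm i\}$, define
$$\hat u^k=\bar u+\operatorname{Re}(\varsigma z^kh),\qquad \hat\zeta^k=K^T\bar\lambda+P\operatorname{Re}(\varsigma z^kh_w).$$
These sequences satisfy (22), and $\|\hat u^0\|_H\le C_2\ell$ by (21). Since $|\varsigma z^k|\le1$, convexity and Lemma 7 give
$$\Phi_\delta(\hat w^k)\le2\delta,\qquad \Phi_\delta^*(\hat\zeta^k)\le2\delta,\qquad \|\hat w^k\|_P+\|\hat\zeta^k\|_{P^{-1}}\le C\sqrt\delta .$$

Let $u^k=J_\delta^k\hat u^0$, $\zeta^k=\nabla\Phi_\delta(w^k)$, and $\Delta^k=\hat u^k-u^k$. By (22) and the Fenchel–Young inequality,
$$\begin{aligned}\langle\Delta^{k-1}-\Delta^k,\Delta^k\rangle_H&=\langle\hat w^k-w^k,\hat\zeta^k-\zeta^k\rangle\\&\ge\langle\hat w^k,\hat\zeta^k\rangle-\Phi_\delta(\hat w^k)-\Phi_\delta^*(\hat\zeta^k)\ge-C\delta .\end{aligned}$$
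Therefore $\|\Delta^n\|_H^2\le Cn\delta$.

Take $n=\lfloor a\tau\rfloor$ with $0<a\le1/2$. Then $|z|^{2n}\ge1/2$, and one of the four choices of $\varsigma$ gives $\|\hat u^n\|_H\ge\|z^nh\|_H/\sqrt2\ge\ell/(4\sqrt d)$. With (16),
$$\|J^n\hat u^0\|_H\ge\ell\Big(\frac1{4\sqrt d}-C\sqrt a-Ca\ell^2\Big).$$
As $\ell\le C$, a small fixed $a$ makes the right side exceed $c_2\ell$, where $c_2=1/(8\sqrt d)$. Thus $N(c_2\ell,C_2\ell)\ge n+1>a\tau$.

If $\ell(\delta)$ stayed away from zero along a sequence $\delta\to0$, this inequality and $\ell\le C$ would bound $\tau(\delta)$ along that sequence. This contradicts $\tau=\ell^2/\delta$. ∎

**Theorem 11.** *For a convex program satisfying (A1) and (A2),*
$$p(r,s,\beta)=\frac{2q}{1-q},\qquad q=\limsup_{j\to\infty}\frac{\log_2\tau(2^{-j})}{j}\in[0,1],\tag{23}$$
*with $p=\infty$ if $q=1$.*

*Proof.* Write $\tau_j,\ell_j$ for the values at $\delta=2^{-j}$. Since $\ell_j^2=2^{-j}\tau_j\to0$, we have $q\le1$ and
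$$\frac{2q}{1-q}=\limsup_j\frac{\log\tau_j}{\log(1/\ell_j)} .$$
Lemma 10 shows that $p$ is at least this number.

For the converse, we claim that for $a\ge0$,
$$\tau_j\le C\ell_j^{-a}\ \text{ for all }j\quad\Longrightarrow\quad N(\rho/2,\rho)\le C'\rho^{-a}\ \text{ for all small }\rho.\tag{24}$$
Let $j$ be the first index with $\ell_j\le c_1\rho$. For small $\rho$, we have $j\ge1$ and $\ell_{j-1}>c_1\rho$. Lemma 9 gives
$$N(\rho/2,\rho)\le2^{j+1}\rho^2=4\rho^2\tau_{j-1}/\ell_{j-1}^2\le C'\rho^{-a}.$$
The hypothesis of (24) holds for every $a>2q/(1-q)$. Summing by (9) yields $p\le a$. ∎

### 3.3. Dependence on the Parameters

In (23), the parameters enter only through the matrix $H$ in (18). The rest of the argument is linear algebra.

**Lemma 12.** *If $s'/r'=s/r$, then $c\,\tau'(\delta)\le\tau(\delta)\le C\tau'(\delta)$ for all $\delta\in(0,1]$.*

*Proof.* We have $D'=\mu D$ for some $\mu>0$. Take $\nu,h$ as in (19), and put
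$$t=\sqrt{\mu\beta'/\beta},\qquad h'=(h_w,\,th_\lambda),\qquad \nu'=t\nu/\mu .$$
Substitution gives $T_Ph'=\nu'H'h'+((1-t)Ph_w,0)$, that is,
$$h'=(1+\nu')W'h'+W'H'^{-1}\big((1-t)Ph_w,0\big).$$
Let $\eta=1/(\tau-1)$. By (19),
$$1\le|1+\nu'|^2\le1+C\eta,\qquad \|Ph_w\|_{P^{-1}}\le C\sqrt\eta\,\|h'\|_{H'} .$$
Iterate the identity for $h'$ a number $n\le C\tau'$ of times such that $\|W'^n\|_{H'}\le1/2$. Using (20), we obtain
$$1\le e^{C\eta\tau'}\big(\tfrac12+C\sqrt{\eta\tau'}\big).$$
Hence $\eta\tau'\ge c$, and so $\tau\le C\tau'$. The other bound follows by symmetry. ∎

**Theorem 13.** *Consider a convex program satisfying (A1) and (A2). The order of PC depends on the parameters only through $s/r$. There are $p_*\in[0,\infty]$ and a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that*
$$p(r,s,\beta)=p_*\qquad\text{whenever }s/r\notin\mathcal E .$$
*For all parameters, $p_*/2\le p(r,s,\beta)\le2p_*$.*

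*Proof.* The first assertion follows from Lemmas 4 and 12 and Theorem 11. We may therefore study the PPA with $(r,s,\beta)=(1,\theta,1)$, $\theta>0$.

Let $z_1,\dots,z_d$ be the eigenvalues of $W$, and define
$$\mathcal R_\delta(\theta)=\operatorname{tr}(I-W\otimes W)^{-1}=\sum_{i,l}\frac1{1-z_iz_l}.$$
Each term has positive real part and modulus at most $\tau$. One term equals $\tau$, because the spectrum is closed under conjugation. Together with Cramer's rule, this gives
$$\tau\le\mathcal R_\delta(\theta)\le d^2\tau,\qquad \mathcal R_\delta(\theta)=\frac{U(P_\delta,\theta)}{V(P_\delta,\theta)}.\tag{25}$$
Here $U$ and $V$ are fixed polynomials in $\theta$ and the entries of $P$. We take $V=\det\big((H+T_P)\otimes(H+T_P)-H\otimes H\big)$, so that neither $U(P_\delta,\theta)$ nor $V(P_\delta,\theta)$ vanishes for $\theta>0$.

Let $Z_j$ be the list of complex roots in $\theta$ of both polynomials at $\delta=2^{-j}$, with multiplicity. Its length is bounded independently of $j$. Factoring gives
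$$\log_2\mathcal R_{2^{-j}}(\theta)=a_j+\sum_{\xi\in Z_j}\pm\log_2\frac{|\theta-\xi|}{1+|\xi|},$$
where $a_j$ does not depend on $\theta$.

For $\eta>0$, let $\mathcal E_\eta$ consist of the $\theta$ that lie within $2^{-\eta j}$ of $Z_j$ for infinitely many $j$. For each $j$, this condition describes boundedly many intervals of length at most $2^{1-\eta j}$. Since $\sum_j2^{-\eta jt}<\infty$ for every $t>0$, the set $\mathcal E_\eta$ has Hausdorff dimension zero. So does $\mathcal E=\bigcup_{l\ge1}\mathcal E_{1/l}$.

Let $\theta\notin\mathcal E$ and $\eta=1/l$. For large $j$ and all $\xi\in Z_j$,
$$\frac{2^{-\eta j}}{2+\theta}\le\frac{|\theta-\xi|}{1+|\xi|}\le1+\theta .$$
As $l$ is arbitrary, $\log_2\mathcal R_{2^{-j}}(\theta)=a_j+o(j)$. By (25), the number $q$ in (23) equals $\limsup_j a_j/j$, which does not depend on $\theta$. The last assertion is Lemma 5. ∎

**Theorem 14.** *If the program in Theorem 13 is semialgebraic, then $\mathcal E$ can be chosen finite. For every allowed choice of parameters, $p=p(r,s,\beta)$ is finite and rational. For each $R>0$, as $\epsilon\downarrow0$,*
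$$N_{\rm PC}(\epsilon,R)=\Theta(\epsilon^{-p})\ \text{ if }p>0,\qquad N_{\rm PC}(\epsilon,R)=O(\log(1/\epsilon))\ \text{ if }p=0 .$$

*Proof.* The functions $\Phi_\delta$ and $\Psi_\delta$ and the John ellipsoid of $E_\delta$ have first-order definitions. By Lemma 3, $P_\delta$ and $\tau(\delta)$ are semialgebraic in $\delta$. Expanding the coefficients of the polynomials in (25), we get
$$U(P_\delta,\theta)=\delta^{a}\big(U_0(\theta)+o(1)\big),\qquad V(P_\delta,\theta)=\delta^{a'}\big(V_0(\theta)+o(1)\big),$$
with nonzero polynomials $U_0,V_0$. Outside their finitely many roots, $q=a'-a$.

For any fixed parameters, $\tau(\delta)\sim c\,\delta^{-q}$ with $q$ rational. Since $\delta\tau(\delta)\to0$, we have $q<1$. Hence $\ell(\delta)\asymp\delta^{(1-q)/2}$ and $\tau\asymp\ell^{-p}$. The upper bounds follow from (24), (10), and (9).

For the lower bound, Lemma 10 and (11) give $N_{\rm PC}(c_2\ell/2,2C_2\ell)\ge c\,\ell^{-p}$. Given a small $\epsilon$, choose $\delta$ with $2\epsilon/c_2\le\ell(\delta)\le C\epsilon$. ∎

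By Remark 6, these theorems apply to PDHG on any semidefinite program with a unique KKT point, under the standard step condition $\sigma<1$. Its convergence is linear or of an exact rational order, and that order is independent of both step sizes. In this range, the step-size independence found for one example in [4] is thus a general fact.

## 4. Resonant Examples

We now show that the exceptional set, the factor two, and the restriction to convex programs in Theorem 13 are all needed. The examples contain two oscillators that share one damper. When their frequencies agree, one mode escapes the damping. Arithmetic effects of this kind are familiar from the stabilization of strings [17]. Here we place a different resonance at each of a sequence of scales, in a fixed dimension.

**Theorem 15.** *Let $\mathcal I\subset(0,\infty)$ be a nondegenerate compact interval. There are a residual subset $\mathcal G$ of $\mathcal I$, containing all its rational points, and two problems satisfying (A1) and (A2), with continuous $f,g$ and with $\mathcal X,\mathcal Y$ the whole spaces, as follows.*

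(a) *The first is a convex program with $(n_1,n_2,m)=(4,2,2)$. Its order is 2 if $s/r\in\mathcal G$. Its order is 1 for all $s/r$ outside a set of Hausdorff dimension zero.*

(b) *The second is a monotone problem with $(n_1,n_2,m)=(4,1,1)$. Its order is 2 if $r\beta\in\mathcal G$, and 1 if $r\beta\notin\mathcal I$.*

*Proof.* Put $\omega_j=2^{-2^j}$ for $j\geq1$, so that $\omega_{j+1}=\omega_j^2$. Let $\boldsymbol\theta=(\theta_j)$ list the rational points of $\mathcal I$, each infinitely often. The set
$$\mathcal G=\{\theta\in\mathcal I:\ |\theta-\theta_j|<\omega_j\text{ for infinitely many }j\}$$
contains these points and is a countable intersection of open dense subsets of $\mathcal I$.

*Step 1 (building blocks).* The function
$$L_0(a,t)=\min_{|e|\le1}\{(a+e)t+|a+e|\}$$
is convex in $a$, concave in $t$, and zero on $[-1,1]^2$. Moreover, $L_0(a,t)-at$ is Lipschitz. Convolve $L_0$ with a smooth radial probability density supported in the disc of radius $1/2$. The result is a smooth convex-concave function $L$ that vanishes on $[-\frac12,\frac12]^2$ and has $\nabla L(a,t)-(t,a)$ bounded. Define
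$$\Lambda_{\boldsymbol\theta}(a,t)=\sum_j\sqrt{\theta_j}\,\omega_j^5\,L\Big(\frac a{\omega_j^2},\frac t{\omega_j^2}\Big)-\frac{t^4}4,\qquad \Gamma(a)=\frac12\sum_j\omega_j(|a|-\omega_j^2)_+^2 .$$
Both functions are $C^1$, and $G_{\boldsymbol\theta}=(\partial_a\Lambda_{\boldsymbol\theta},-\partial_t\Lambda_{\boldsymbol\theta})$ is monotone.

For every $j$, with $\omega=\omega_j$ and $z=(a,t)$, we claim that
$$\begin{aligned}\|G_{\boldsymbol\theta}(z)-\sqrt{\theta_j}\,\omega\,(t,-a)\|&\le C\big(\omega^3+\omega^2\|z\|+\langle G_{\boldsymbol\theta}(z),z\rangle/\omega\big),\\ |\Gamma'(a)-\omega a|&\le C\big(\omega^3+\omega^2|a|+a\Gamma'(a)/\omega\big).\end{aligned}\tag{26}$$
The $i$th summand $G^i$ of $G_{\boldsymbol\theta}$ equals $\sqrt{\theta_i}\,\omega_i(t,-a)+O(\omega_i^3)$, which handles $i\ge j$. For $i<j$, the monotone map $G^i$ vanishes on the disc of radius $\omega/2$. Testing monotonicity against that disc gives $\|G^i(z)\|\le2\langle G^i(z),z\rangle/\omega$. Also, $|t|^3\le\omega^3+t^4/\omega$, and every summand contributes nonnegatively to $\langle G_{\boldsymbol\theta}(z),z\rangle$. This proves the first line of (26), and the second is proved in the same way. The last terms in (26) can be omitted when $\|z\|\le\omega/2$ and $|a|\le\omega/2$, respectively.

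Finally, let $\chi_{\boldsymbol\theta}(a,a')=\max_t\{\Lambda_{\boldsymbol\theta}(a,t)+a't\}$. The quartic term makes the maximizer $\mu$ unique and locally bounded. Hence $\chi_{\boldsymbol\theta}$ is convex and $C^1$, with
$$\partial_{a'}\chi_{\boldsymbol\theta}=\mu,\qquad(\partial_a\chi_{\boldsymbol\theta},\,a')=G_{\boldsymbol\theta}(a,\mu).\tag{27}$$
We write $\chi_{\mathbf 1}$ when all $\theta_j$ are replaced by 1.

*Step 2 (the two problems).* Problem (a) is
$$\begin{aligned}\min\ \ &\Gamma(x_2)+\chi_{\mathbf 1}(x_1+x_2,x_3)+\chi_{\mathbf 1}(x_2,x_4)+\chi_{\boldsymbol\theta}(y_1,y_2)\\ \text{s.t.}\ \ &x_3=0,\qquad x_4+y_2=0 .\end{aligned}\tag{28}$$
Split $u$ into $\xi=(x_1,x_2,y_1,\lambda_1,\lambda_2)$ and $\eta=(x_3,x_4,y_2)$, and set
$$\begin{aligned}S_\theta\xi&=\big(\lambda_1,\ x_2+\lambda_1+\lambda_2,\ \sqrt\theta\lambda_2,\ -x_1-x_2,\ -x_2-\sqrt\theta y_1\big),\\ Y_\theta\xi&=-\big(x_1+x_2,\ x_2,\ \sqrt\theta y_1\big).\end{aligned}$$

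Problem (b) has the single constraint $x_4=0$, and
$$f(x)=\nabla\big[\Gamma(x_1-x_3)+\chi_{\mathbf 1}(x_3,x_4)\big]+\big(G_{\boldsymbol\theta}(x_1,x_2),0,0\big),\qquad g(y)=\Gamma'(y).\tag{29}$$
Here $\xi=(x_1,x_2,x_3,y,\lambda)$, $\eta=x_4$, and
$$S_\theta\xi=\big(x_1-x_3+\sqrt\theta x_2,\ -\sqrt\theta x_1,\ x_3-x_1+\lambda,\ y,\ -x_3\big),\qquad Y_\theta\xi=-x_3 .$$

In both problems, $T=(T_\xi,T_\eta)$ is single-valued and $T(0)=0$. By (27), each component of $T_\eta$ is a maximizer $\mu$ minus the corresponding multiplier. Also, $\langle T(u),u\rangle$ is the sum of the nonnegative inner products appearing in (26), one for each building block. Therefore, with $\omega=\omega_j$,
$$\|T_\xi(u)-\omega S_{\theta_j}\xi\|+\|\eta-\omega Y_{\theta_j}\xi\|\le C\Big(\omega^3+\omega^2\|\xi\|+\omega\|T_\eta(u)\|+\frac{\langle T(u),u\rangle}\omega\Big).\tag{30}$$
The matrices $S_\theta$, $\theta\in\mathcal I$, are uniformly invertible. Letting $j\to\infty$ in (30) shows that $T(u)=0$ forces $u=0$. Thus (A2) holds.

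*Step 3 (resonance).* Let $H_\xi$ be the block of $H$ belonging to $\xi$. The form $\langle S_\theta\xi,\xi\rangle$ equals $x_2^2$ in (a) and $(x_1-x_3)^2+y^2$ in (b). Suppose that $S_\theta\xi=i\nu H_\xi\xi$ with $\nu$ real and $\xi\ne0$.

- In (a), we get $x_2=0$ and $\lambda_2=-\lambda_1\ne0$. The remaining equations are solvable exactly when $\nu^2=\beta/r=\theta\beta/s$.
- In (b), we get $y=0$ and $x_1=x_3\ne0$. The remaining equations are solvable exactly when $\nu^2=\theta/r^2=\beta/r$.

Put $\bar\theta=s/r$ in (a) and $\bar\theta=r\beta$ in (b). Then $H_\xi^{-1}S_\theta$ has purely imaginary eigenvalues if $\theta=\bar\theta$. Otherwise, all its eigenvalues have positive real part.

*Step 4 ($p\le1$ if $\bar\theta\notin\mathcal I$).* By compactness, these real parts are bounded below uniformly in $\theta\in\mathcal I$. Lemma 2 gives $n\le C/\omega$ with
$$\|(I+\omega H_\xi^{-1}S_{\theta_j})^{-n}\|_{H_\xi}\le1/8,\qquad\omega=\omega_j .$$

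Let $Q$ be a constant to be fixed below. Given a small $\rho$, choose $j$ with $Q\omega^2<\rho\le Q\omega$. Run the PPA from $\|u^0\|_H\le2\rho$, and put
$$\Delta=\|u^0\|_H^2-\|u^n\|_H^2=\sum_{k=1}^n\big(2\langle T(u^k),u^k\rangle+\|H^{-1}T(u^k)\|_H^2\big)\le4\rho^2 .$$
The right sides of (30) at $u^1,\dots,u^n$ sum to at most $C(\omega^2+\sqrt\omega\,\rho+\Delta/\omega)$. Unroll $H_\xi(\xi^{k-1}-\xi^k)=T_\xi(u^k)$ around its linear part, and use (30) once more for $\eta^n$. This gives
$$\|u^n\|_H\le\frac\rho4+C_0\Big(\frac\rho Q+\sqrt\omega\,\rho+\frac{Q\Delta}\rho\Big),$$
with $C_0$ independent of $Q$.

Take $Q=4C_0$, and let $\rho$ be so small that $C_0\sqrt\omega\le1/4$. Then either $\|u^n\|_H\le\rho$ or $\Delta\ge\rho^2/Q^2$. The second case can occur in at most $4Q^2$ successive blocks. Hence $N(\rho,2\rho)\le Cn\le C/\rho$, and $p\le1$ by (9).

*Step 5 ($p\ge2$ if $\bar\theta\in\mathcal G$).* Take a large $j$ with $|\bar\theta-\theta_j|<\omega=\omega_j$. Then (30) holds with $\bar\theta$ in place of $\theta_j$. By Step 3, $H_\xi^{-1}S_{\bar\theta}$ has a real invariant plane on which $\langle S_{\bar\theta}\xi,\xi\rangle=0$. Choose $\hat\xi^0$ in this plane with $\|\hat\xi^0\|_{H_\xi}=a\omega$, where $a$ is a small constant, and put $\hat\xi^k=(I+\omega H_\xi^{-1}S_{\bar\theta})^{-k}\hat\xi^0$. Then
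$$a\omega(1+C\omega^2)^{-k/2}\le\|\hat\xi^k\|_{H_\xi}\le a\omega,\qquad\|\hat\xi^{k-1}-\hat\xi^k\|\le C\omega^2 .$$

By (27), we can choose $\hat\eta^k$ so that each maximizer equals its multiplier. Then $\hat u^k=(\hat\xi^k,\hat\eta^k)$ satisfies $T_\eta(\hat u^k)=0$. For small $a$, the last terms in (26) can be omitted, so the left side of (30) at $\hat u^k$ is $O(\omega^3)$. In particular, $\|\hat\eta^{k-1}-\hat\eta^k\|\le C\omega^3$, and therefore
$$\|\hat u^{k-1}-\hat u^k-H^{-1}T(\hat u^k)\|_H\le C\omega^3 .$$
Nonexpansiveness gives $\|J^k\hat u^0-\hat u^k\|_H\le Ck\omega^3$. Thus $\|J^k\hat u^0\|_H>a\omega/2$ for $k\le c\,\omega^{-2}$. Since $\|\hat u^0\|_H\le C\omega$ and this happens for infinitely many $j$, we have $p\ge2$.

*Step 6 (exact orders).* Let $p$ be an order from Step 5 and $p'$ an order from Step 4 for the same problem. Lemma 5 gives $2\le p\le2p'\le2$. Hence $p=2$ and $p'=1$, and Lemma 4 transfers both values to PC. In (a), the order is 1 on the complement of $\mathcal I$, which has positive measure. Theorem 13 then gives $p_*=1$. ∎

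## 5. Conclusions

For a separable convex program with a unique primal-dual solution, only the ratio $s/r$ can affect the order of the prediction-correction method. A ratio drawn from any probability density gives the same order almost surely. Yet all rational ratios in an interval, including the customary choice $r=s$, can double that order. For semialgebraic programs, only finitely many ratios can be exceptional.

These results concern the worst starting point in a ball, and the constants still depend on the parameters. We have not determined whether a generic order exists when the solution is not unique, or for general monotone operators.

## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[2] F. Ma, M. Ni, and Z. Yu, "A new implementable prediction-correction method for monotone variational inequalities with separable structure," *Abstract and Applied Analysis*, 2013.

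[3] D. R. Luke, M. Teboulle, and N. H. Thao, "Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections," arXiv:1704.08926, 2017.

[4] X. Jiang, "Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming," arXiv:2607.08035, 2026.

[5] P. Latafat and P. Patrinos, "Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators," arXiv:1602.08729, 2016.

[6] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823, 2015.

[7] Z. Xiong and R. M. Freund, "The role of level-set geometry on the performance of PDHG for conic linear optimization," arXiv:2406.01942, 2024.

[8] O. Fercoq, "Monitoring the convergence speed of PDHG to find better primal and dual step sizes," arXiv:2403.19202, 2024.

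[9] V. Pták, "Spectral radius, norms of iterates, and the critical exponent," *Linear Algebra and Its Applications*, vol. 1, pp. 245–260, 1968.

[10] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*, pp. 187–204, Interscience, 1948.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[12] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[13] G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Mathematical Programming*, vol. 64, pp. 81–101, 1994.

[14] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective," *SIAM Journal on Imaging Sciences*, vol. 5, pp. 119–149, 2012.

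[15] S. Becker, "The Chen-Teboulle algorithm is the proximal point algorithm," arXiv:1908.03633, 2019.

[16] H. Brézis and I. Ekeland, "Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 282, pp. 971–974, 1976.

[17] S. Jaffard, M. Tucsnak, and E. Zuazua, "Singular internal stabilization of the wave equation," *Journal of Differential Equations*, vol. 145, pp. 184–215, 1998.
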